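# Generalized Fractional Programming, Hiding Sets, and the Complexity of Cutting Plane Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros and Frenk proved the convergence of a cutting plane algorithm for minimizing $\max_{1\le i\le m} f(w_i(x))$ over a compact set, where the maps $w_i$ are continuous and $f$ is boundedly lower subdifferentiable. We assume in addition that $f$ can be evaluated anywhere on a full-dimensional compact convex domain in $\mathbb R^p$, and we change the points at which the cuts are generated. The work of the new algorithm is governed by the size $\chi_f(\epsilon)$ of a largest hiding set of $f$ with margin $\epsilon$. Accuracy $\epsilon$ is certified after at most $\chi_f(\epsilon/B)$ times $\mathrm{poly}(p,m,\Lambda)$ evaluations and exactly solved subproblems, where $\Lambda$ is logarithmic in $1/\epsilon$ and the data, and $B=O((p\Lambda)^4)$. Conversely, for every $f$, any method that is correct on the whole class needs at least $(2/3)\chi_f(\epsilon)-1$ evaluations in expectation on some feasible set. Thus, for fixed $p$ and $m$, a single algorithm attains for each $f$ the best exponent of $1/\epsilon$ in the worst case over feasible sets and maps. For generalized fractional programs, its subproblems are those of the Dinkelbach-type algorithm.

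**Key Words.** Cutting plane algorithms, boundedly lower subdifferentiable functions, generalized fractional programming, hiding sets, oracle complexity.

## 1. Introduction

Let $\mathscr X\subseteq\mathbb R^n$ be nonempty and compact, and let $w_i:\mathscr X\to\mathscr K\subseteq\mathbb R^p$, $i\in I:=\{1,\dots,m\}$, be continuous. Given an outer function $f:\mathscr K\to\mathbb R$ that is boundedly lower subdifferentiable (blsd) with bound $N$, we study

$$\text{(P)}\qquad \min_{x\in\mathscr X}h(x),\qquad h(x):=\max_{i\in I}f(w_i(x)).$$

Extending a method of Plastria (Ref. 1), Barros and Frenk (Ref. 2) solve (P) by linearizing $f$ at an active point $w_i(x)$ of each iterate. They prove that the lower bounds converge to the optimal value $\vartheta(\mathrm P)$ and that all accumulation points are optimal. For $f(z)=z_1/z_2$, they recover the linearly convergent Dinkelbach-type algorithm of Crouzeix, Ferland, and Schaible (Ref. 3). For general $f$, they obtain no rate.

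We give a rate for every $f$ and show that it is nearly the best possible for that $f$. As in Ref. 2, the subproblems are solved exactly. We need one further assumption.

**(A)** The set $\mathscr K$ is compact and convex, has diameter at most $D$, and contains a known ball $\mathscr B$ of radius $R>0$. We can test membership in $\mathscr K$ and separate outside points from it. At any point of $\mathscr K$, we can compute the value of $f$ and a lower subgradient of norm at most $N$.

Since a blsd function extends to a Lipschitz quasiconvex, hence blsd, function on $\mathbb R^p$ (Ref. 1), this assumption concerns mainly our access to $f$.

For $\eta>0$, call $\mathscr Y\subseteq\mathscr K$ a *hiding set with margin* $\eta$ if there is a level $\nu$ such that

- $f(y)>\nu+\eta$ for every $y\in\mathscr Y$;
- every segment joining two distinct points of $\mathscr Y$ contains a point where $f\le\nu$.

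Let $\chi_f(\eta)\ge 1$ be the largest cardinality of such a set. This adapts the hiding sets used by Kaibel and Weltge (Ref. 4) to bound the size of integer programs from below.

Section 2 shows that a cutting plane algorithm, which does not know $\chi_f$, reaches accuracy $\epsilon$ with work proportional to $\chi_f(\epsilon/B)$, up to a factor polynomial in $p$, $m$, and a logarithm $\Lambda$ of the data and of $1/\epsilon$. Here, $B=O((p\Lambda)^4)$. Section 3 shows that every method for the blsd class needs of the order of $\chi_f(\epsilon)$ evaluations on some instance with outer function $f$. It also gives an example on which the algorithm of Ref. 2 needs at least $(3\epsilon)^{-p/4}$ iterations, while ours needs $\epsilon^{-1/2}\,\mathrm{poly}(p,\log(1/\epsilon))$. Section 4 treats fractional programs.

The closest earlier results concern the approximation of convex sets. Adaptive methods such as those of Kamenev (Ref. 5) attain the order $\epsilon^{-(p-1)/2}$, which is optimal for the class of all convex bodies. Clarkson (Ref. 6) finds a nested polytope with nearly the fewest facets, when the data are given explicitly. Bhattacharyya, Kannan, and Kumar (Ref. 7) approximate a polytope with $r$ vertices from an inexact optimization oracle, using $(pr)^{\mathrm{poly}(1/\epsilon)}$ calls. Har-Peled, Jones, and Rahul (Ref. 8) classify a finite planar set against a convex body with nearly the fewest separation queries. Their benchmark, unlike ours, also adapts to the point set; in dimension three, their bound for this task involves the largest subset in convex position. We know of no earlier method that nearly matches a lower bound for each black-box outer function in arbitrary dimension.

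## 2. Cutting Plane Algorithm

We begin with notation. That $f$ is blsd means that each $y\in\mathscr K$ has a lower subgradient $\alpha(y)$ with $\|\alpha(y)\|\le N$; that is,

$$f(z)\ge \ell_y(z):=f(y)+\langle z-y,\alpha(y)\rangle,\qquad\text{whenever } z\in\mathscr K,\ f(z)<f(y).\tag{1}$$

The selection $\alpha(\cdot)$ is fixed but arbitrary. An *evaluation* at $y$ returns $f(y)$ and $\alpha(y)$. By (1), $f$ is $N$-Lipschitz, and

$$\mathscr L(\nu):=\{z\in\mathscr K\mid f(z)\le\nu\}=\{z\in\mathscr K\mid \ell_y(z)\le\nu,\text{ for all } y\text{ with }f(y)>\nu\}$$

is compact and convex. The points of a hiding set with margin $\eta$ are more than $\eta/N$ apart, so the nonincreasing function $\chi_f$ is finite. After rescaling $z$ and $f$, we may take $N=D=1$, and hence $R\le1/2$. We do so throughout this section, except in the statement of Theorem 2.1.

The algorithm keeps a level $\mu$ and a finite set $\mathscr E$, to which every evaluated point is added. These define the convex set

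$$\mathscr O:=\{z\in\mathscr K\mid \ell_y(z)\le\mu,\text{ for all } y\in\mathscr E\text{ with } f(y)>\mu\}\supseteq\mathscr L(\mu)$$

and the subproblem

$$(\mathrm P_{\mathscr E})\qquad\min_{x\in\mathscr X}\ \max_{y\in\mathscr E,\ f(y)>\mu}h_y(x),\qquad h_y(x):=\max_{i\in I}\ell_y(w_i(x)).$$

The functions $h_y$ have the form of the cuts in Ref. 2. If $\vartheta(\mathrm P_{\mathscr E})>\mu$, then no $x$ has all $w_i(x)$ in $\mathscr L(\mu)$, so $\vartheta(\mathrm P)>\mu$. Otherwise, an optimal solution $x$ of $(\mathrm P_{\mathscr E})$ has all $w_i(x)$ in $\mathscr O$.

We need two standard consequences of the ellipsoid method (Ref. 9). Start this method from a unit ball containing $\mathscr K$, and supply a nonzero vector $g_j$ at each center $y_j$. After $J$ steps, the points of the ball with $\langle z-y_j,g_j\rangle\le0$ for all $j$ occupy at most a fraction $e^{-J/(2p+2)}$ of its volume. Hence, after $O(p^2\log(1/r))$ steps, no ball of radius $r\le1/2$ survives. For $p=1$, the method is bisection.

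**Lemma 2.1.** Let $t,\sigma\in(0,1)$.

(a) With $O(p^2\log(1/(tR)))$ evaluations, one can find $y^0\in\mathscr K$ with $f(y^0)\le\min_{\mathscr K}f+t$.

(b) Suppose that $\mathscr L(\mu)$ contains the ball $\mathscr B_0$ of radius $tR$ about the origin, and let $b\in\mathbb R^p$. With $O(p^2\log(1/(\sigma tR)))$ evaluations, one can find $\zeta\in\mathscr L(\mu)$ such that, after these evaluations,
$$\langle b,z\rangle\le\langle b,\zeta\rangle+\sigma\|b\|,\qquad\text{for every }z\in\mathscr O.$$

**Proof.** At a center outside $\mathscr K$, use a separating vector.

(a) At $y_j\in\mathscr K$, use $\alpha(y_j)$; if it vanishes, then $y_j$ minimizes $f$. Let $z^*$ be a minimizer. On the ball $(1-t)z^*+t\mathscr B$, we have $f\le f(z^*)+t$. By (1), this ball survives as long as every evaluated value exceeds $f(z^*)+t$.

(b) We may assume that $b\ne0$. At $y_j\in\mathscr K$, use $\alpha(y_j)$ if $f(y_j)>\mu$, and $-b$ otherwise. Let $\zeta$ maximize $\langle b,\cdot\rangle$ over the origin and the centers in $\mathscr L(\mu)$. Suppose that $z\in\mathscr O$ violates the claim. The ball $(1-\sigma)z+\sigma\mathscr B_0$ lies in $\mathscr O$ and within distance $\sigma$ of $z$, so $\langle b,\cdot\rangle>\langle b,\zeta\rangle$ on it. It therefore survives all steps, which is impossible. □

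We now describe how cuts are generated. We are given $\mu$, a number $0<t\le1/7$ with $\mathscr B_0\subseteq\mathscr L(\mu)$, and a point $z\in\mathscr K$ with $f(z)>\mu+3t$. The aim is to move from $z$ to a point $y$ at which all halfspaces separating $y$ from a slightly lower level set are almost the same, so that a few cuts imply all of them. Put

$$G:=\frac{2p}{tR},\qquad\omega:=12\lceil\log_2G\rceil,\qquad\rho:=(6p\omega)^{-2},\qquad L:=\frac1{4\rho^2}=324(p\omega)^4.$$

Note that $\omega\ge60$. We use the decreasing levels

$$\mu_s:=\mu+2t-st/L,\qquad s=0,\dots,L.$$

The procedure maintains points $\zeta_1,\dots,\zeta_k\in\mathscr L(\mu)$, weights $\lambda_1,\dots,\lambda_k>0$, a vector $\xi\in\mathbb R^k$, and an integer $s$. Define

$$\theta(\xi,s):=\frac t2\Big(1-\frac1{6p}\Big)^{k-p}\exp\big(\omega(\|\xi\|^2+s\rho^2)\big),\tag{2}$$

$$S(\xi,s):=1+\theta(\xi,s)+\sum_{l=1}^k(1+\xi_l)\lambda_l,\qquad y(\xi,s):=\frac{z+\sum_{l=1}^k(1+\xi_l)\lambda_l\zeta_l}{S(\xi,s)},$$

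$$M:=\sum_{l=1}^k\lambda_l^2\zeta_l\zeta_l^\top.$$

Thus, $\theta$ is the weight of the origin in $y$. We write $\theta,S,y$ for the values at the current state, and $e_l$ for the unit vectors.

**Cut Generation Procedure**

Step 1. Set $k\leftarrow p$, $\xi\leftarrow0$, and $s\leftarrow0$. For $l\le p$, set $\zeta_l\leftarrow tRe_l$ and $\lambda_l\leftarrow t/(2p)$.

Step 2. Evaluate $f$ at the $2k$ points $y_l^\pm:=y(\xi\pm\rho e_l,s+1)$. If $f(y_l^\pm)>\mu_{s+1}$ for one of them, replace $(\xi,s)$ by the corresponding pair $(\xi\pm\rho e_l,s+1)$ and repeat Step 2.

Step 3. Evaluate $f$ at $y$, and put $a:=\alpha(y)/\langle y,\alpha(y)\rangle$. Let $q_1,\dots,q_p$ be the columns of $M^{-1/2}$. Apply Lemma 2.1(b), with $\sigma=t/(2G^3)$, to each of the $2p$ vectors
$$b=a\pm\frac{\theta}{12p}\,q_j.$$
If $\langle b,\zeta\rangle\le1-t/2$ for all the resulting pairs $(b,\zeta)$, stop with output $(y,s)$.

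Step 4. Take a pair with $\langle b,\zeta\rangle>1-t/2$. Set
$$\zeta_{k+1}\leftarrow\zeta,\qquad\lambda_{k+1}\leftarrow\frac{\theta}{6p(1-\langle a,\zeta\rangle)},\qquad\xi_{k+1}\leftarrow0,$$
increase $k$ by one, and go to Step 2.

The analysis rests on the following identity, valid for every $v\in\mathbb R^p$:

$$S\,(\langle v,y\rangle-1)=\langle v,z\rangle-1-\theta+\sum_{l=1}^k(1+\xi_l)\lambda_l(\langle v,\zeta_l\rangle-1).\tag{3}$$

**Lemma 2.2.** The procedure is well defined. Every state satisfies $y\in\operatorname{conv}(\{z\}\cup\mathscr L(\mu))$ and

$$f(y)>\mu_s,\qquad\|\xi\|^2+s\rho^2<1/4,\qquad k\le p\omega/2.\tag{4}$$

The procedure stops after $O((p\omega)^5)$ evaluations.

**Proof.** Whenever all $1+\xi_l$ are positive, we can write $y=z/S+(1-1/S)\zeta'$ with $\zeta'\in\mathscr L(\mu)$. Then, $y\in\mathscr K$, and the Lipschitz property gives $f(y)\le\mu+1/S$. Consequently,

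$$f(y)>\mu+t\quad\Longrightarrow\quad S<1/t.\tag{5}$$

Initially, $S=1+t$, so $\|y-z\|<t$ and $f(y)>\mu+2t=\mu_0$. Thus, (4) holds. Suppose that it holds at the current state. Then, $s<L$, so $\mu_{s+1}\ge\mu+t$. Also, $1+\xi_l\pm\rho>0$, so the trial points lie in $\mathscr K$.

Consider first a move in Step 2. It preserves the first and third inequalities in (4). At the new state, (5) gives $\theta<1/t$, and (2) yields

$$\omega(\|\xi\|^2+s\rho^2)<\log\frac2{t^2}+k\log\frac{6p}{6p-1}\le2\log G+\frac k{5p}\le\frac\omega8+\frac\omega{10}<\frac\omega4 .$$

This is the second inequality.

Consider next Steps 3 and 4. Since $f(0)\le\mu<f(y)-t$, relation (1) gives $t<\langle y,\alpha(y)\rangle\le1$. Hence, $a$ is defined, $\langle a,y\rangle=1$, $\|a\|\le1/t$, and

$$1-\langle a,z'\rangle\ge f(y)-f(z')>0,\qquad\text{whenever } f(z')<f(y).\tag{6}$$

In particular, $\beta:=1-\langle a,\zeta\rangle>t$ in Step 4, so $\lambda_{k+1}>0$. That step lowers $\theta$ by $\theta/(6p)=\lambda_{k+1}\beta$. For $v=a$, the right-hand side of (3) is therefore unchanged, and the new point $y'$ also satisfies $\langle a,y'\rangle=1$. By (6), $f(y')\ge f(y)$. So the first two inequalities in (4) persist.

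To bound $k$, observe that $\langle b,\zeta\rangle>1-t/2$ implies

$$\frac\theta{12p}|\langle q_j,\zeta\rangle|>\beta-\frac t2>\frac\beta2,$$

that is, $\lambda_{k+1}|\langle q_j,\zeta\rangle|>1$. Step 4 thus multiplies $\det M$ by

$$1+\lambda_{k+1}^2\|M^{-1/2}\zeta\|^2>2.$$

Initially, $M$ is $(t^2R/(2p))^2$ times the identity. At the new state, (5) and $1+\xi_l>1/2$ give $\sum_l\lambda_l<2/t$, so the eigenvalues of $M$ are at most $4/t^2$. With the new value of $k$, it follows that

$$2^{k-p}\le\Big(\frac{4p}{t^3R}\Big)^{2p}\le\Big(\frac{G^3}2\Big)^{2p}.$$

Hence, $k\le6p\log_2G\le p\omega/2$, and (4) is proved.

Finally, Step 3 is executed at most $p\omega/2$ times, with $O(p^3\omega)$ evaluations each time. Step 2 is executed at most $L+p\omega/2$ times, with at most $p\omega$ evaluations each time. □

The next lemma gives the property for which the procedure was designed.

**Lemma 2.3.** When the procedure stops with output $(y,s)$, every closed halfspace that contains $\mathscr L(\mu_{s+1})$ but not $y$ contains $\mathscr O$.

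**Proof.** Such a halfspace contains $\mathscr B_0$, so it can be written as $\{z'\mid\langle\tilde a,z'\rangle\le1\}$. The last execution of Step 2 found all the points $y_l^\pm$ in $\mathscr L(\mu_{s+1})$. Using (6), we see that both $v=\tilde a$ and $v=a$ satisfy

$$\langle v,y\rangle\ge1,\qquad\langle v,y_l^\pm\rangle\le1,\qquad l=1,\dots,k.$$

Put $\theta_l^\pm:=\theta(\xi\pm\rho e_l,s+1)$. Subtracting (3) at $y$ from (3) at $y_l^\pm$ gives

$$\pm\rho\lambda_l(\langle v,\zeta_l\rangle-1)\le\theta_l^\pm-\theta .$$

These two inequalities confine $\lambda_l\langle v,\zeta_l\rangle$ to an interval that does not depend on $v$. Therefore,

$$\lambda_l|\langle\tilde a-a,\zeta_l\rangle|\le(\theta_l^++\theta_l^--2\theta)/\rho .$$

By (2), $\theta_l^\pm=\theta\exp(2\omega\rho(\rho\pm\xi_l))$, and the exponents lie in $[-1,1]$. On this interval, $e^x\le1+x+x^2$. Since $8\omega\rho^2\le1$, we obtain

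$$\lambda_l|\langle\tilde a-a,\zeta_l\rangle|\le\rho\theta\big(4\omega+8\omega^2(\rho^2+\xi_l^2)\big)\le\rho\theta(5\omega+8\omega^2\xi_l^2).$$

Take the Euclidean norm over $l$. By (4) and $\omega\ge60$,

$$\|M^{1/2}(\tilde a-a)\|\le\rho\theta(5\omega\sqrt k+2\omega^2)\le3\sqrt p\,\omega^2\rho\theta .$$

The vector $M^{1/2}(\tilde a-a)$ lists the coordinates of $\tilde a-a$ in the basis $q_1,\dots,q_p$. The sum of their absolute values is at most $3p\omega^2\rho\theta=\theta/(12p)$. Hence, $\tilde a$ is a convex combination of the $2p$ vectors $b$ of Step 3.

Since $\theta<1/t$ and $\|q_j\|\le2p/(t^2R)$, each of these vectors satisfies

$$\|b\|\le\frac1t+\frac1{6t^3R}\le G^3.$$

Lemma 2.1(b) and the stopping test now give $\langle b,\cdot\rangle\le1-t/2+\sigma G^3=1$ on $\mathscr O$. The same inequality follows for $\tilde a$. □

We can now state the method for (P), with tolerance $\epsilon\ge0$. A new *stage* begins at each visit to Step 2.

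**Cutting Plane Algorithm**

Step 1. Choose $\bar x\in\mathscr X$. Set $UB\leftarrow h(\bar x)$ and $LB\leftarrow UB-1$.

Step 2. If $UB-LB\le\epsilon$, stop. Set $t\leftarrow(UB-LB)/7$ and $\mu\leftarrow LB+3t$, and compute $y^0$ by Lemma 2.1(a). If $f(y^0)>LB+2t$, set $LB\leftarrow LB+t$ and repeat Step 2. Otherwise, move the origin of $\mathbb R^p$ to the center of the ball $(1-t)y^0+t\mathscr B$, and set $\mathscr E\leftarrow\{w_i(\bar x)\}$ for an index $i$ with $f(w_i(\bar x))=h(\bar x)$.

Step 3. Solve $(\mathrm P_{\mathscr E})$. If its value exceeds $\mu$, set $LB\leftarrow\mu$ and go to Step 2. Otherwise, compute $h(x)$ at an optimal solution $x$. If $h(x)<UB$, set $\bar x\leftarrow x$ and $UB\leftarrow h(x)$. If $h(x)\le\mu+3t$, go to Step 2.

Step 4. Apply the cut generation procedure to a point $z=w_i(x)$ with $f(z)=h(x)$, and go to Step 3.

**Theorem 2.1.** Assume (A), and let $0<\epsilon<ND$. Put

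$$\Lambda:=\log\frac{2pND^2}{R\epsilon},\qquad B:=C(p\Lambda)^4,$$

where $C$ is a sufficiently large absolute constant. The algorithm stops with

$$LB\le\vartheta(\mathrm P)\le h(\bar x)\le LB+\epsilon,$$

after

$$O\big(\Lambda B\,\chi_f(\epsilon/B)\big)\text{ subproblems}\quad\text{and}\quad O\big(\Lambda B(m+p\Lambda B)\,\chi_f(\epsilon/B)\big)\text{ evaluations}.$$

The implied constants are absolute. If $\epsilon=0$, then either the algorithm stops at an optimal solution, or $LB$ increases to $\vartheta(\mathrm P)$ and every accumulation point of the incumbents $\bar x$ is optimal.

**Proof.** The initial lower bound is valid by the Lipschitz property. If $f(y^0)>LB+2t$, then $\vartheta(\mathrm P)\ge\min_{\mathscr K}f>LB+t$. Otherwise, $f\le f(y^0)+t\le\mu$ on the ball $(1-t)y^0+t\mathscr B$, so $\mathscr B_0\subseteq\mathscr L(\mu)$, as the procedure requires. The update of $LB$ in Step 3 was justified above. In each case, a completed stage reduces the gap from $7t$ to at most $6t$.

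Fix a stage, and consider two calls of the procedure that return the same index $s$. Let $y$ be the earlier point returned and $y'$ the later one. Let $\mathscr O_1$ be the set $\mathscr O$ at the end of the earlier call.

The input $z'$ of the later call comes from a subproblem solved after the earlier call, so $z'\in\mathscr O_1$. Since $\mathscr O_1$ is convex and contains $\mathscr L(\mu)$, Lemma 2.2 gives $y'\in\mathscr O_1$. Suppose that the segment $[y,y']$ misses the compact convex set $\mathscr L(\mu_{s+1})$. Then, some closed halfspace contains $\mathscr L(\mu_{s+1})$ and neither $y$ nor $y'$. By Lemma 2.3, it contains $\mathscr O_1$, a contradiction.

Hence, $[y,y']$ meets $\mathscr L(\mu_{s+1})$. At both endpoints, $f>\mu_s=\mu_{s+1}+t/L$; in particular, $y\ne y'$. The points returned with index $s$ thus form a hiding set with margin $t/L$. As $0\le s<L$, the stage has at most $L\chi_f(t/L)$ calls and at most $1+L\chi_f(t/L)$ subproblems.

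Every stage is therefore finite, and the assertion for $\epsilon=0$ follows from the continuity of $h$. For $\epsilon>0$, at most $\lceil\log_{7/6}(1/\epsilon)\rceil=O(\Lambda)$ stages are completed. In each of them, $t>\epsilon/7$ and $\omega=O(\Lambda)$. Choose $C$ so that $7L\le B$. Then, $\chi_f(t/L)\le\chi_f(\epsilon/B)$, which gives the number of subproblems. Each subproblem is followed by at most $m$ evaluations in Step 3 and $O((p\Lambda)^5)$ in Step 4. The evaluations in Steps 1 and 2 are covered by the stated bound. □

In contrast with Ref. 2, the cuts are discarded after each stage. Several ingredients of the proof have precedents. Target levels are familiar from level methods (Ref. 10), and growth of a determinant from ellipsoidal rounding (Ref. 9). Lee, Sidford, and Vempala (Ref. 11) use small second differences to locate a subgradient. The quadratic term in (2) plays the role of the perturbation in a smooth variational principle (Ref. 12).

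## 3. Lower Bounds and Comparisons

We compare the algorithm with a broad class of methods. A method may be randomized, knows $\mathscr X$, $w_i$, $\mathscr K$, $N$, and $\epsilon$, and has unlimited computing power. It learns about the outer function only through evaluations. Call it *admissible* if, for every blsd outer function with bound $N$ and every selection of lower subgradients of norm at most $N$, it returns with probability at least $2/3$ a point $x\in\mathscr X$ with $h(x)\le\vartheta(\mathrm P)+\epsilon$.

Following Nemirovsky and Yudin (Ref. 13), we construct other functions that give the same answers as $f$. By (1), the concave function

$$c_y(z):=\min\{f(y),\ell_y(z)\}$$

satisfies $c_y\le f$ on $\mathscr K$ and $c_y(y)=f(y)$.

**Lemma 3.1.** For nonempty $\mathscr F\subseteq\mathscr K$, the function $g:=\sup_{y\in\mathscr F}c_y$ is blsd with bound $N$. At each $y\in\mathscr F$, it has value $f(y)$ and lower subgradient $\alpha(y)$.

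**Proof.** The values on $\mathscr F$ are clear. Given $z$, choose $y_j\in\mathscr F$ with $c_{y_j}(z)\to g(z)$ and $\alpha(y_j)\to\alpha^*$. If $z\in\mathscr F$, take $y_j=z$. Let $g(z')<g(z)$. For large $j$, we have $c_{y_j}(z')<c_{y_j}(z)\le f(y_j)$, and so

$$g(z')\ge c_{y_j}(z')=\ell_{y_j}(z')\ge c_{y_j}(z)+\langle z'-z,\alpha(y_j)\rangle .$$

In the limit, $\alpha^*$ is a lower subgradient of $g$ at $z$. □

**Theorem 3.1.** Assume (A). For every $f$, every selection $\alpha(\cdot)$, and every $\epsilon>0$, there is a finite set $\mathscr X\subseteq\mathscr K$ with the following property. If each $w_i$ is the identity, then every admissible method makes on this instance at least $(2/3)\chi_f(\epsilon)-1$ evaluations in expectation.

**Proof.** Let $\mathscr X$ be a largest hiding set with margin $\epsilon$, and let $\nu$ be its level. We may assume that it has at least two points. Since $c_y$ is concave and $c_y\le f$, it exceeds $\nu$ at no more than one point of $\mathscr X$.

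For $x\in\mathscr X$, put $\mathscr F_x:=\{y\in\mathscr K\mid c_y(x)\le\nu\}$, and let $g_x$ be the function of Lemma 3.1. Every other point $x'\in\mathscr X$ lies in $\mathscr F_x$, because $c_{x'}(x')>\nu$. Therefore,

$$g_x(x)\le\nu,\qquad g_x(x')=f(x')>\nu+\epsilon,$$

and $x$ is the only acceptable answer for $g_x$. Give $g_x$ a selection that agrees with $\alpha(\cdot)$ on $\mathscr F_x$.

Run the method on $f$. Let $A_x$ be the event that it returns $x$ or evaluates at a point outside $\mathscr F_x$. If $A_x$ does not occur, the run on $g_x$ with the same random choices is identical, and it fails. Hence, $\Pr(A_x)\ge2/3$ for every $x$. Each evaluation triggers at most one of these events, and so does the output. Summing over $x$ proves the result. □

For fixed $f$, we have $\epsilon/B=\epsilon^{1+o(1)}$. The two theorems therefore combine as follows.

**Corollary 3.1.** Assume (A), fix $f$ and $m$, and put

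$$\gamma_f:=\limsup_{\epsilon\downarrow0}\frac{\log\chi_f(\epsilon)}{\log(1/\epsilon)}.$$

Uniformly in $\mathscr X$ and $w_i$, the algorithm uses at most $\epsilon^{-\gamma_f-o(1)}$ evaluations and subproblems. For no $\gamma<\gamma_f$ does an admissible method use $O(\epsilon^{-\gamma})$ expected evaluations on all instances with outer function $f$.

To apply these results, we need estimates of $\chi_f$. Its definition makes sense for any real function on a convex set.

**Lemma 3.2.** Let $\eta>0$.

(a) If $g$ is quasiconcave, then $\chi_g(\eta)=1$.

(b) $\chi_{\max\{g_1,g_2\}}(\eta)\le\chi_{g_1}(\eta)+\chi_{g_2}(\eta)$.

(c) If $\pi$ maps each segment onto the segment between the images of its endpoints, then $\chi_{g\circ\pi}(\eta)\le\chi_g(\eta)$.

(d) If $|f-g|\le\sigma$, then $\chi_f(\eta+2\sigma)\le\chi_g(\eta)$.

(e) Under (A), for $\eta\le ND$, we have $\chi_f(\eta)\le C_p(ND/\eta)^{(p-1)/2}$, with $C_p$ depending only on $p$. This order is attained by the Euclidean norm on the unit ball.

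**Proof.** Part (a) is immediate. For (b), split a hiding set according to which function attains the maximum. For (c), the map $\pi$ sends a hiding set injectively to a hiding set. For (d), raise the level by $\sigma$.

For (e), take $N=D=1$ and a hiding set with at least two points and level $\nu$. By Dudley's theorem (Ref. 14), there is a polytope with at most $C_p\eta^{-(p-1)/2}$ facets that contains $\mathscr L(\nu)$ and lies within distance $\eta$ of it. Each point of the hiding set violates a facet inequality, and no two violate the same one.

For the norm, choose of the order of $\eta^{-(p-1)/2}$ unit vectors with mutual distances at least $4\sqrt\eta$. Their midpoints have norm at most $1-2\eta$, so they form a hiding set with level $1-2\eta$. □

In fixed dimension, the algorithm thus never needs more than $\epsilon^{-(p-1)/2}$ subproblems, times a polylogarithmic factor. The next example shows that it can be much faster than the algorithm of Ref. 2.

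**Example 3.1.** Let $p=2d$ and $\mathscr K=[-1,1]^p$. Write $z=(z^1,\dots,z^d)$ with $z^l\in\mathbb R^2$, and let $f(z):=\max_l\|z^l\|$. Take $m=1$, $w_1$ the identity, and

$$\mathscr X:=\{z\mid\|z^l\|=1,\ l=1,\dots,d\},$$

so that $\vartheta(\mathrm P)=1$. At $y\in\mathscr X$, select the subgradient $\alpha(y)=y/d$. Then,

$$h_y(x)=\frac1d\sum_{l=1}^d\cos\varphi_l,$$

where $\varphi_l\in[-\pi,\pi]$ is the angle from $y^l$ to $x^l$. Since $1-\cos\varphi_l\ge2\varphi_l^2/\pi^2$, the inequality $h_y(x)\ge1-\epsilon$ forces $\|\varphi\|^2\le\pi^2d\epsilon/2$. A ball of radius $r$ in $\mathbb R^d$ has volume at most $(2\pi e r^2/d)^{d/2}$. Hence, the inequality holds on at most a fraction

$$(\pi e\epsilon/4)^{d/2}\le(3\epsilon)^{p/4}$$

of the torus $\mathscr X$.

The algorithm of Ref. 2 generates cuts only at points of $\mathscr X$. It therefore needs at least $(3\epsilon)^{-p/4}$ iterations to raise its lower bound to $1-\epsilon$. On the other hand, parts (b), (c), and (e) of Lemma 3.2 give $\chi_f(\eta)=O(d\eta^{-1/2})$. So our algorithm needs only $\epsilon^{-1/2}\,\mathrm{poly}(p,\log(1/\epsilon))$ evaluations and subproblems.

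The tie in the maximum is inessential. Replace the maximum by a power mean whose order is large, depending on $\epsilon$. Then, $y/d$ becomes the gradient, and Lemma 3.2(d) preserves the upper bound.

Our last example shows that some loss in the argument of $\chi_f$ is unavoidable for deterministic methods.

**Example 3.2.** On the unit ball of $\mathbb R^p$, $p\ge2$, the function $f(z):=\log\max\{\|z\|,1/p\}$ is blsd with $N=p$. Among three nonzero vectors, two make an angle of at most $2\pi/3$. On the segment between these two, the norm is at least half the smaller of their norms. Since $e>2$, it follows that $\chi_f(1)\le2$.

Let $\mathscr X$ be the unit sphere, $w_i$ the identity, and $\epsilon=(\log p)/4$. Run a deterministic admissible method, and let $\mathscr F$ consist of its evaluation points and its output. The function $g$ of Lemma 3.1 produces the same run, so $g\ge-\epsilon$ on $\mathscr X$. Each convex set $\{c_y\ge-\epsilon\}$ misses the open ball of radius $p^{-1/4}$ about the origin. By the cap estimate in Lemma 2.2 of Ref. 15, it covers at most a fraction $e^{-\sqrt p/2}$ of the sphere. Hence, $|\mathscr F|\ge e^{\sqrt p/2}$, although $\Lambda=O(\log p)$. Thus, $\chi_f(\epsilon/B)$ in Theorem 2.1 cannot be replaced by $\chi_f(\epsilon/C')$ with an absolute constant $C'$.

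## 4. Generalized Fractional Programming

Let $w_i=(u_i,v_i)$ take values in a full-dimensional box $\mathscr K\subseteq\mathbb R^2$ on which $z_2\ge\delta>0$, and let $f(z)=z_1/z_2$. This function is quasiconcave, so $\chi_f\equiv1$. With the lower subgradient $\alpha(y)=(1,-f(y))/\delta$ of Ref. 2, the cuts are

$$h_y(x)=f(y)+\frac1\delta\max_{i\in I}\{u_i(x)-f(y)v_i(x)\}.\tag{7}$$

The link with the Dinkelbach-type algorithm is preserved.

**Lemma 4.1.** In this setting, every subproblem is equivalent to a parametric problem

$$\min_{x\in\mathscr X}\max_{i\in I}\{u_i(x)-\tau v_i(x)\}.$$

Each stage solves at most two of them, and the first has $\tau=h(\bar x)$.

**Proof.** Since $v_i\ge\delta$, the right-hand side of (7) is nonincreasing in $f(y)$. The cut with the least value $\tau=f(y)>\mu$ therefore dominates the others. At the start of a stage, the only cut has $\tau=h(\bar x)$.

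Suppose that the procedure is called and returns $(y,s)$. Apply Lemma 2.3 to the halfspace $z_1\le\mu_{s+1}z_2$, written in the original coordinates. This gives $\mathscr O\subseteq\mathscr L(\mu_{s+1})$. The next subproblem then either has value above $\mu$ or yields $h(x)\le\mu_{s+1}\le\mu+3t$. In both cases, the stage ends. □

For ordinary ratios, we claim no gain over specialized methods, which can converge superlinearly; see Ref. 16 for a single ratio. The gain is that a count polynomial in $\log(1/\epsilon)$ extends to outer functions with unknown fractional structure, and survives small perturbations.

**Corollary 4.1.** Assume (A), and let $\epsilon$, $\Lambda$, and $B$ be as in Theorem 2.1. Suppose that $f$ differs on $\mathscr K$ by at most $\epsilon/(4B)$ from a maximum of $r$ quasiconcave functions, for instance ratios of affine functions with positive denominators. Then, the algorithm solves $O(rp^4\Lambda^5)$ subproblems and makes a number of evaluations polynomial in $p$, $m$, $r$, and $\Lambda$. Neither $r$ nor the functions need be known.

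**Proof.** Parts (a), (b), and (d) of Lemma 3.2 give $\chi_f(\epsilon/B)\le r$. □

Finally, consider programs with vector numerators,

$$\min_{x\in\mathscr X}\max_{i\in I}\ \|u_i(x)\|_*/v_i(x),\qquad u_i(x)\in\mathbb R^d,\quad v_i(x)\ge\delta>0,$$

where $\|\cdot\|_*$ is any norm given by values and subgradients. Here, $f(z',z'')=\|z'\|_*/z''$ on a box with $z''\ge\delta$. If $g$ is a subgradient of the norm at $y'$, then $(g,-f(y))/\delta$ satisfies (1) at $y=(y',y'')$, so $f$ is blsd. The map $(z',z'')\mapsto z'/z''$ takes segments onto segments. Parts (c) and (e) of Lemma 3.2 therefore give $\chi_f(\eta)=O(\eta^{-(d-1)/2})$ for a fixed norm and box. For moduli of complex numerators, the algorithm thus solves at most $\epsilon^{-1/2}$ subproblems, times a polylogarithmic factor, whatever the values of $n$ and $m$.

We close with the limits of these results. The lower bounds count evaluations and refer to the worst feasible set for a given $f$; a particular feasible set, such as a convex one with affine $w_i$, may be much easier. As in Ref. 2, the subproblems themselves may be hard. The constants are large, and no computational claim is made. We do not know whether, for fixed $p$, the divisor $B$ in $\chi_f(\epsilon/B)$ can be made independent of $\epsilon$.
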